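# ON THE LIMITS OF CENTER–LIPSCHITZ CONVERGENCE CRITERIA FOR MULTIPOINT ITERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider multipoint processes that use, in each step, one new derivative and linear combinations of $k$ function values. We ask for the best semilocal criterion $\ell_0\eta\le h$, where $\ell_0$ is the center–Lipschitz constant, $\eta$ bounds the first Newton correction, and the Lipschitz constant is unrestricted. For constant coefficients and Hilbert spaces, we prove that the optimal gap $\frac12-h$ has exact order $(\ln k)^{-4}$. The lower bound comes from smooth maps of $\mathbb R^3$. It also holds for bounded adaptive coefficients if an error estimate independent of the Lipschitz constant is required. In Banach spaces, the gap lies between the orders $(\ln k)^{-4}$ and $(\ln k)^{-2}$.

*Mathematics Subject Classification.* 65J15, 65H10, 65Y20.

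*Key words and phrases.* Multipoint process, center–Lipschitz condition, semilocal convergence, lower bound, method of continuity.

## 1. INTRODUCTION

This study concerns the iterative solution of an equation

$$F(x)=0, \tag{1.1}$$

where $\mathcal X,\mathcal Y$ are real Banach spaces, $\mathcal D\subseteq\mathcal X$ is open and convex, and $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable. We write $\Gamma_n=F'(x_n)^{-1}$, and $U(x,r)$, $\overline U(x,r)$ for open and closed balls. Our hypotheses are that $\Gamma_0\in\mathcal L(\mathcal Y,\mathcal X)$ and that, for all $x,y\in\mathcal D$,

$$\|\Gamma_0F(x_0)\|\le\eta,\qquad U(x_0,1/\ell_0)\subseteq\mathcal D, \tag{1.2}$$

$$\|\Gamma_0(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|, \tag{1.3}$$

$$\|\Gamma_0(F'(x)-F'(y))\|\le\ell\|x-y\|. \tag{1.4}$$

Ezquerro and Hernández [5] introduced the Newton–Chebyshev–type method (NCTM)

$$z_n=x_n-p\,\Gamma_nF(x_n),\qquad x_{n+1}=x_n-p^{-2}\,\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big),$$

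where $p\in(0,1]$, and proved convergence for $\ell\eta<0.3266\ldots$ Argyros and Hilout [3] enlarged the convergence domain by replacing $\ell$ with $\ell_0$ in part of the analysis. For fixed $\ell_0\eta>0$, however, their condition still fails when $\ell/\ell_0$ is large.

How far can this replacement be carried? If $\ell_0\eta<\frac12$, then (1.1) has exactly one solution $x^*$ in $U(x_0,1/\ell_0)$, and the modified Newton method, which keeps $\Gamma_0$ forever, converges to it linearly [11]. For Newton's method, criteria free of $\ell$ are known with much smaller constants [1], [4], [8].

We study the question for the general $k$-point process (MP), whose step is

$$z_0=x_n,\qquad z_i=x_n-\Gamma_n\sum_{j<i}a_{ij}F(z_j)\quad(1\le i\le k),\qquad x_{n+1}=z_k. \tag{1.5}$$

The coefficients $a_{ij}$ are real, and the points $z_i$ are called *nodes*. The process is *stationary* if the $a_{ij}$ are constants. Examples are Newton's method ($k=1$), (NCTM) ($k=2$), and the $k$-step Newton method with frozen derivative [13].

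Let $h_k^{H}$ be the supremum of the $h\in[0,\frac12)$ for which some stationary $k$-point process converges to $x^*$ whenever $\mathcal X$ is a Hilbert space, (1.2)–(1.4) hold, and $\ell_0\eta\le h$. Define $h_k^B\le h_k^H$ in the same way for Banach spaces. We prove that, for $k\ge2$ and an absolute constant $C$,

$$\frac1{(80+3\ln k)^4}\le\frac12-h_k^H\le\frac C{(\ln k)^4},\qquad \frac12-h_k^B\le\frac C{(\ln k)^2}. \tag{1.6}$$

Thus $\ell$ can be removed from the criterion for every $h<\frac12$. In Hilbert spaces, the number of function values per step that this takes is

$$k=\exp\Big(\Theta\big((1-2h)^{-1/4}\big)\Big)\qquad(h\to\tfrac12).$$

Section 2 constructs the processes. Section 3 proves the lower bounds, including explicit limits for (NCTM) and for all stationary processes of the same cost.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR (NMP)

Throughout, $0<h<\frac12$, $\ell_0\eta\le h$, and

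$$\varepsilon=\sqrt{1-2h},\qquad \rho=1-\varepsilon .$$

Process (1.5) is affine invariant. Replacing $F$ by $x\mapsto\ell_0\Gamma_0F(x_0+x/\ell_0)$, we may assume in all proofs that

$$\mathcal Y=\mathcal X,\qquad x_0=0,\qquad\|F(0)\|\le h,\qquad\|F'(x)-I\|\le\|x\|. \tag{2.1}$$

Then $I-F$ is $r$-Lipschitz on $\overline U(0,r)$ for each $r<1$. It maps $\overline U(0,\rho)$ into itself, since $h+\rho^2/2=\rho$. Hence $F$ has a unique zero $x^*$ in $U(0,1)$, and $\|x^*\|\le\rho$.

Choose an integer $L$ and numbers $0=\theta_0<\dots<\theta_L=1$ by

$$L=\lceil 20/\varepsilon\rceil,\qquad\theta_j=j/L\qquad\text{(Banach spaces)}, \tag{2.2}$$

$$L=\lceil 24/\sqrt\varepsilon\,\rceil,\qquad\theta_j=\sin^2\frac{\pi j}{2L}\qquad\text{(Hilbert spaces)}. \tag{2.3}$$

Set

$$w_j=\theta_{j+1}-\theta_j,\qquad B=\lceil4\log_2(5/\varepsilon)\rceil,\qquad k=B\,2^L,\qquad [i]_j=2^j\lfloor i/2^j\rfloor .$$

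With $\Phi(z)=z-\Gamma_nF(z)$, a step of the nested multipoint process (NMP) is

$$z_0=x_n,\qquad z_{i+1}=\sum_{j=0}^{L-1}w_j\,\Phi\big(z_{[i]_j}\big)\quad(0\le i<k),\qquad x_{n+1}=z_k. \tag{2.4}$$

Since $\sum w_j=1$, this is a stationary process of the form (1.5).

In the next two lemmas we assume (2.1), put

$$r=1-\frac\varepsilon2,\qquad\kappa=\frac{1+r}{1-r}\le\frac4\varepsilon,$$

and suppose that $\|x_n\|\le r$. By the Banach lemma, $\Gamma_n$ exists and $\|\Gamma_n\|\le1/(1-r)$.

**Lemma 2.1.** *Let $z,z'\in\overline U(0,r)$ and $0\le j\le L$. Put $u=\Phi(z)-\Phi(z')$ and $y=z-z'-\theta_ju$. Then*

$$\|u\|\le(\kappa-1)\|y\|,\qquad\|z-z'\|\le\kappa\|y\|, \tag{2.5}$$

*and, if $j<L$,*

$$w_j\|u\|\le\tfrac15\|y\|. \tag{2.6}$$

**Proof.** Write $v=z-z'$ and $\theta=\theta_j$. Since $F(z)-F(z')=F'(x_n)(v-u)$, we have

$$u=\big(v-F(z)+F(z')\big)+(F'(x_n)-I)(v-u).$$

Therefore

$$\|u\|\le r\big(\|v\|+\|v-u\|\big)=r\big(\|y+\theta u\|+\|y-(1-\theta)u\|\big). \tag{2.7}$$

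The right side is at most $r(2\|y\|+\|u\|)$, which gives (2.5). Estimate (2.6) follows whenever $w_j\le\varepsilon/20$. This covers (2.2). It also covers $j=0$ in (2.3), where $w_0\le\pi^2/(4L^2)$.

Now let $\mathcal X$ be a Hilbert space, and use (2.3) with $1\le j<L$. By (2.7) and the Cauchy–Schwarz inequality,

$$\frac{\|u\|^2}{r^2}\le\frac{\|y+\theta u\|^2}{\theta}+\frac{\|y-(1-\theta)u\|^2}{1-\theta}=\|u\|^2+\frac{\|y\|^2}{\theta(1-\theta)}.$$

As $r^{-2}-1\ge\varepsilon$, we get $\sqrt{\varepsilon\theta(1-\theta)}\,\|u\|\le\|y\|$. Since $\sin t/t$ decreases on $(0,\pi)$,

$$w_j=\sin\frac\pi{2L}\,\sin\frac{\pi(j+\frac12)}L\le\frac{3\pi}{4L}\sin\frac{\pi j}L=\frac{3\pi}{2L}\sqrt{\theta(1-\theta)}.$$

Hence $w_j\|u\|\le\frac{3\pi}{48}\|y\|\le\frac15\|y\|$. ∎

**Lemma 2.2.** *Suppose $z_0,\dots,z_{i_0}\in\overline U(0,r)$, where $i_0\le k$, and let $e=\|x_n-x^*\|$. Then*

$$\|z_i-x^*\|\le2L\kappa^2e\qquad(i\le i_0). \tag{2.8}$$

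*If $i_0=k$, then $\|x_{n+1}-x^*\|\le qe$, where $q=\kappa^24^{-B}$.*

**Proof.** Each relation below is asserted when the nodes in it have indices at most $i_0$. Put $T_j=I-\theta_j\Phi$, so that $T_0=I$ and $T_L=\Gamma_nF$. For $0\le j\le L$ and $i$ divisible by $2^j$, define

$$c_j(i)=\sum_{l=j}^{L-1}w_l\Phi(z_{[i]_l}),\qquad E_j(i)=T_j(z_i)-c_j(i),\qquad E_j^+(i)=T_j(z_{i+2^j})-c_j(i).$$

We show by induction on $j$ that

$$\|E_j^+(i)\|\le\tfrac14\|E_j(i)\|. \tag{2.9}$$

By (2.4), $E_0^+(i)=0$. Assume (2.9) for some $j<L$, and apply Lemma 2.1 to $z_{i+2^j}$ and $z_i$. Here $y=E_j^+(i)-E_j(i)$ has norm at most $\frac54\|E_j(i)\|$. Thus

$$\|z_{i+2^j}-z_i\|\le\tfrac54\kappa\|E_j(i)\|,\qquad w_j\|u\|\le\tfrac14\|E_j(i)\|. \tag{2.10}$$

Let $c=c_{j+1}([i]_{j+1})$. Then $c_j(i)=c+w_j\Phi(z_i)$, and so

$$T_{j+1}(z_i)-c=E_j(i),\qquad T_{j+1}(z_{i+2^j})-c=E_j^+(i)-w_ju .$$

The last vector has norm at most $\frac12\|E_j(i)\|$. For $i$ divisible by $2^{j+1}$, we use these relations at $i$ and at $i+2^j$, and obtain

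$$E_{j+1}(i)=E_j(i),\quad\|E_j(i+2^j)\|\le\tfrac12\|E_j(i)\|,\quad\|E_{j+1}^+(i)\|\le\tfrac12\|E_j(i+2^j)\|. \tag{2.11}$$

This proves (2.9) for $j+1$.

We have $c_L=0$ and $\|T_L(x_n)\|\le\kappa e$. So (2.9) and (2.5), with $j=L$, give for $b=0,1,\dots$

$$\|T_L(z_{b2^L})\|\le4^{-b}\kappa e,\qquad\|z_{b2^L}-x^*\|\le4^{-b}\kappa^2e. \tag{2.12}$$

The case $b=B$ is the last assertion of the lemma.

By (2.11) and (2.12), every $E_j(i)$ has norm at most $\kappa e$. An index $i$ is reached from $[i]_L$ through $[i]_{L-1},\dots,[i]_0$. By (2.10), each of these $L$ moves changes the node by at most $\frac54\kappa^2e$. Hence $\|z_i-x^*\|\le(1+\frac54L)\kappa^2e$, which implies (2.8). ∎

We can now prove the semilocal convergence theorem for (NMP).

**Theorem 2.3.** *Assume (1.2), (1.3), and $\ell_0\eta\le h<\frac12$. Use the parameters (2.2), or (2.3) if $\mathcal X$ is a Hilbert space.*

*(a) (NMP) is well defined, its nodes remain in $U(x_0,1/\ell_0)$, and*

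$$\|x_n-x^*\|\le(\varepsilon/5)^{6n}/\ell_0\qquad(n\ge0). \tag{2.13}$$

*(b) If (1.4) also holds, with any $\ell$, then the order of convergence is at least $B+1$.*

**Proof.** (a) We have $4^{-B}\le(\varepsilon/5)^8$, $\kappa\le4/\varepsilon$, and $L\le25/\varepsilon$. Hence

$$q\le(\varepsilon/5)^6,\qquad2L\kappa^3q\le\varepsilon/2=r-\rho. \tag{2.14}$$

In the first step, $\Phi=I-F$ maps the convex set $\overline U(0,\rho)$ into itself. All nodes therefore lie in this set, and Lemma 2.2 gives $\|x_1-x^*\|\le q$.

Suppose $e=\|x_n-x^*\|\le q$. Then $\|x_n\|\le r$. By (2.5) with $j=0$, the map $\Phi$ is $\kappa$-Lipschitz on $\overline U(0,r)$, and it fixes $x^*$. If $z_0,\dots,z_i$ lie in this ball, then (2.4), (2.8), and (2.14) give

$$\|z_{i+1}-x^*\|\le2L\kappa^3e\le r-\rho .$$

So all nodes lie in $\overline U(0,r)$, and $\|x_{n+1}-x^*\|\le qe$. This proves (a).

(b) If $\|z-x^*\|\le e$, the identity

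$$\Phi(z)-x^*=\Gamma_n\int_0^1\big(F'(x_n)-F'(x^*+t(z-x^*))\big)(z-x^*)\,dt$$

gives $\|\Phi(z)-x^*\|\le\lambda\|z-x^*\|$, where $\lambda=2\ell e/(1-r)$. For large $n$ we have $\lambda\le1$. A node with index in $(b2^L,(b+1)2^L]$ is a convex combination of values of $\Phi$ at earlier nodes with indices at least $b2^L$. By induction, it lies within $\lambda^{b+1}e$ of $x^*$. Hence $\|x_{n+1}-x^*\|\le\lambda^Be=O(e^{B+1})$. ∎

## 3. LOWER BOUNDS FOR (MP)

Let $\mathcal C(h)$ be the class of $C^\infty$ maps $F$ of a finite-dimensional Euclidean space into itself, with bounded second derivative, such that

$$\|F(0)\|\le h,\qquad\|F'(x)-I\|<\|x\|\quad(x\ne0).$$

These maps satisfy (1.2)–(1.4) with $x_0=0$, $\ell_0=1$, $\eta=h$, and some finite $\ell$. Complex spaces are regarded as real spaces.

**Lemma 3.1.** *Let $F,H$ be smooth on a Euclidean ball $U(y,\delta)$, with $F(y)=H(y)$. Suppose $\|F'-I\|\le s'$ and $\|H'-I\|\le s'$ there, and let $s>s'$. There is a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $y$ and compactly supported in $U(y,\delta)$, such that $\widetilde F=(1-\chi)F+\chi H$ satisfies*

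$$\|\widetilde F'-I\|<s,\qquad\|\widetilde F-F\|\le2s\delta\qquad\text{on }U(y,\delta).$$

*As a function of $\|x-y\|$, $\chi$ depends only on $\delta,s,s'$.*

**Proof.** We have $\|H(x)-F(x)\|\le2s'\|x-y\|$. Take $\chi(x)=\psi(\ln\|x-y\|)$, where $\psi$ decreases from $1$ to $0$ on a compact interval to the left of $\ln\delta$, and $|\psi'|<(s-s')/(2s)$. Then $\|\widetilde F'-I\|\le s'+2s'\max|\psi'|<s$. ∎

We say that $H$ is *pasted into $F$ at $y$*. This can be done in arbitrarily small balls whenever $\|F'(y)-I\|<s$ and $\|H'(y)-I\|<s$. If $s<\|y\|$ and the ball is small, pasting preserves $\mathcal C(h)$. Taking $H$ affine, we obtain:

**(P)** If $F\in\mathcal C(h)$ and $\|A-I\|<\|y\|$, then $F$ can be changed in an arbitrarily small ball about $y$, within $\mathcal C(h)$, so that $F(y)$ is unchanged and $F'(y)=A$.

The *residual polynomial* of (1.5) is $R=R_k$, where

$$R_0=1,\qquad R_i(\mu)=1-\mu\sum_{j<i}a_{ij}R_j(\mu).$$

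It is real, has degree at most $k$, and satisfies $R(0)=1$. If $\Gamma_nF(z)=\mu(z-x^*)$ at the nodes, then $x_{n+1}-x^*=R(\mu)(x_n-x^*)$. Define

$$K_\rho=\{\mu\in\mathbb C:|1-\mu|<\rho(1+|\mu|)\}=\{m/a:\ |m-1|<\rho,\ |a-1|<\rho\}.$$

Both descriptions say that the discs $U(1,\rho)$ and $\mu\,U(1,\rho)$ meet. The set $K_\rho$ is open and connected, and contains $1$.

**Proposition 3.2.** *Suppose a stationary process satisfies $|R(\mu)|\ge1$ for some $\mu\in K_\rho$. Then there is $F\in\mathcal C(h)$ on $\mathbb R^3$ for which the process, started at $0$, does not converge to $x^*$.*

**Proof.** If $|R(1)|\ge1$, take $F(x)=x-x^*$ with $\|x^*\|=h$. Otherwise $R$ is nonconstant, and $R(K_\rho)$ is an open connected set meeting the unit circle. It therefore contains a root of unity $\omega=R(m/a)$, where $|m-1|<\rho$ and $|a-1|<\rho$.

*Step 1: a scalar orbit.* Let $f(t)=t-g-\beta t^2/2$, with smaller zero $t^*$. For $\beta<1$ and $g<h$ close to $1$ and $h$, there is $s$ with

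$$\max\{|m-1|,\ |a-1|,\ \beta t^*\}<s<t^*<1.$$

Fix such a $\beta$. The iterates $t_n$ of the process for $f$, as far as they are defined, are rational functions of $g$. The zero $t^*$ is an algebraic function of $g$ that is not rational. Avoiding a countable set of $g$, we may assume $t_n\ne t^*$ for all $n$.

The map $(t,v)\mapsto(f(t),v)$ on $\mathbb R\times\mathbb C$ belongs to $\mathcal C(h)$. It is the required example unless all $t_n$ are defined and $t_n\to t^*$, which we now assume. Then the nodes also tend to $t^*$. The $t_n$ are distinct, since otherwise they would be eventually periodic.

Paste $H(t,v)=(f(t),mv)$ into this map at $x^*=(t^*,0)$. The result is

$$F_1(t,v)=\big(f(t),\,(1+\chi(t,v)(m-1))v\big).$$

Its iterates are $(t_n,0)$, and all its nodes have $v=0$. Choose $d>0$ so that $F_1=H$ on $V=\{|t-t^*|<2d,\ |v|<2d\}$ and

$$\beta(t^*+2d)<s<t^*-2d .$$

Choose $N$ so that all nodes from step $N$ onward satisfy $|t-t^*|<d$.

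*Step 2: a nonconvergent orbit.* From step $N$ onward, run (1.5) with the values of $H$, but with the derivatives replaced by

$$A_N(t,v)=\Big(f'(t_N)t,\ \frac{v-\lambda f'(t_N)t}{\gamma}\Big),\qquad A_n(t,v)=(f'(t_n)t,\ av)\quad(n>N),$$

where $\lambda,\gamma$ are real. The first components of the nodes do not change.

The inverse of $A_N$ is $(t,v)\mapsto(t/f'(t_N),\lambda t+\gamma v)$. So the second components of the nodes are proportional to $\lambda$. That of $x_{N+1}$ is $v_{N+1}=\lambda P(\gamma)$, where $P$ is a polynomial with

$$P(0)=f'(t_N)(t_{N+1}-t_N)\ne0 .$$

For $n>N$ we have $v_{n+1}=\omega v_n$. In particular, the second components of all nodes form a finite set $S$. Choose $\gamma$ close to $1$ with $P(\gamma)\ne0$. Then choose $\lambda\ne0$ so small that $\|A_N-I\|<s$ and $S\subset\{|v|<d\}$. Now $|v_n|$ is a positive constant for $n>N$.

*Step 3: realization.* At each of the finitely many points $v_n$, $n>N$, paste $v\mapsto mv_n+a(v-v_n)$ into the plane map $v\mapsto mv$. Use disjoint discs of radius $\delta$ inside $\{|v|<d\}$, each containing no other point of $S\cup\{0\}$. The resulting map $G$ satisfies $\|G'-I\|<s$ and $|G(v)-mv|\le2\delta$.

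Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|t-t^*|\le d$, and supported in $|t-t^*|<2d$. Put

$$F_2(t,v)=F_1(t,v)+\big(0,\ \varphi(t)(G(v)-mv)\big).$$

On $V$ we have $\|F_2'-I\|\le s+2\delta\max|\varphi'|<t^*-2d$ for small $\delta$. So $F_2\in\mathcal C(h)$.

Finally, use (P) to make the derivative at $(t_N,0)$ equal to $A_N$. The nodes accumulate only where $t=t^*$, so the ball can be chosen to contain neither $x^*$ nor any node other than its center. The resulting map has the prescribed values at all nodes and the prescribed derivatives at all iterates. Its orbit is the one in Step 2. ∎

We next show that a residual polynomial of modulus less than $1$ on $K_\rho$ must have very large degree when $\rho$ is close to $1$. Put

$$\sigma=\frac1{80+3\ln k},\qquad m=\frac{2\mathrm i\sigma}{1+2\mathrm i\sigma},\qquad\rho_\sigma=\frac1{\sqrt{1+4\sigma^2}},$$

$$\Delta=\{1-1/\zeta:\ \operatorname{Im}\zeta\ge\sigma\}\cup\{1\}.$$

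The set $\Delta$ is a closed disc not containing $0$. For $\mu=1-1/\zeta$ we have $|m/\mu-1|=\rho_\sigma|\zeta-1-2\mathrm i\sigma|/|\zeta-1|$. Therefore

$$|m-1|=\rho_\sigma,\qquad|m/\mu-1|\le\rho_\sigma\quad(\mu\in\Delta). \tag{3.1}$$

**Lemma 3.3.** *There is a random variable $\mu$, taking finitely many values in $\Delta$, such that $\operatorname{Re}\mathbb E\,R(\mu)=R(0)$ for every real polynomial $R$ of degree at most $k$.*

**Proof.** We must show that $0$ lies in the convex hull of the compact set

$$\{(\operatorname{Re}\mu,\dots,\operatorname{Re}\mu^k):\mu\in\Delta\}.$$

Otherwise, separation gives a real polynomial $P$ of degree at most $k$, with $P(0)=0$ and $\operatorname{Re}P>0$ on $\Delta$. Put $Q(\zeta)=P(1-1/\zeta)$ and $u=\operatorname{Re}Q$, and write $\zeta=1+x+\mathrm iy$. Then $u(1)=0$, $u$ is even in $y$, and $u>0$ for $|y|\ge\sigma$. Normalize so that $u(1+2\mathrm i\sigma)=1$.

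In the half-plane $y>\sigma$, the hyperbolic distance $D$ from $1+2\mathrm i\sigma$ to $1+x+2\mathrm i\sigma$ satisfies $e^D\le2\cosh D=2+x^2/\sigma^2$. Harnack's inequality and its differential form give

$$\frac1{2+x^2/\sigma^2}\le u\le2+\frac{x^2}{\sigma^2},\qquad|Q'|\le\frac u\sigma\qquad(y=\pm2\sigma). \tag{3.2}$$

The function $b(\zeta)=\tanh(\pi\zeta/(8\sigma))$ vanishes at $0$, and has modulus $1$ for $y=\pm2\sigma$. The only pole of $Q'$ is at $0$, and its order is at most $k+1$. Hence

$$W(\zeta)=\frac{Q'(\zeta)\,b(\zeta)^{k+1}}{1+(\zeta-1)^2}$$

is holomorphic in the strip $|y|\le2\sigma$, and tends to $0$ at infinity there. On the boundary, (3.2) gives

$$|W|\le\frac{2\sigma^2+x^2}{\sigma^3(1+x^2-4\sigma^2)}\le\sigma^{-3}.$$

By the maximum principle, $|W|\le\sigma^{-3}$ throughout the strip.

Consider the rectangle $|x|\le\frac12$, $|y|\le2\sigma$. On its horizontal sides, $u\ge2\sigma^2$ by (3.2). On its vertical sides,

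$$|1+(\zeta-1)^2|\le2,\qquad|b|^{k+1}\ge1-2(k+1)e^{-\pi/(8\sigma)}\ge\tfrac12,$$

by the choice of $\sigma$. So $|Q'|\le4\sigma^{-3}$ on these sides, and integration from the nearest corner gives $u\ge2\sigma^2-8\sigma^{-2}$. It follows that the harmonic function

$$u+16\sigma^{-2}\,\frac{\cos(\pi y/(6\sigma))\cosh(\pi x/(6\sigma))}{\cosh(\pi/(12\sigma))}$$

is at least $2\sigma^2$ on the boundary of the rectangle, and hence at its center. Since $u(1)=0$, we obtain $e^{\pi/(12\sigma)}\le16\sigma^{-4}$.

But $\pi t/12-\ln(16t^4)$ exceeds $0.6$ at $t=80$, and increases for $t\ge80$. Taking $t=1/\sigma$ gives a contradiction. ∎

Call (1.5) *adaptive with bound $\Lambda$* if each row of coefficients is chosen in $[-\Lambda,\Lambda]$ by a deterministic rule. The rule may use the space, $x_0$, $\ell_0$, $\eta$, $n$, and all values of $F$ at nodes and of $F'$ at iterates computed so far, including those of earlier steps.

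**Theorem 3.4.** *Let $k\ge1$ and*

$$\frac12-\frac1{(80+3\ln k)^4}\le h<\frac12. \tag{3.3}$$

*(a) Every stationary $k$-point process fails to converge to $x^*$ for some $F\in\mathcal C(h)$ on $\mathbb R^3$.*

*(b) For each $\Lambda>0$ there is $\delta_0=\delta_0(k,h,\Lambda)>0$ with the following property. For every adaptive $k$-point process with bound $\Lambda$, and every $N$, there is $F\in\mathcal C(h)$, in a dimension depending on $N$, such that*

$$\|x_n-x^*\|\ge\delta_0\qquad(0\le n\le N).$$

*In particular, no such process has an a priori error bound that tends to zero and depends only on $\ell_0$, $\eta$, and $n$.*

**Proof.** By (3.3),

$$\rho\ge1-\sqrt2\,\sigma^2>1-2\sigma^2+6\sigma^4\ge\rho_\sigma .$$

So $\Delta\subset K_\rho$ by (3.1). By Lemma 3.3, every residual polynomial has modulus at least $1$ somewhere on $\Delta$. Part (a) follows from Proposition 3.2.

We prove (b) in three steps.

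*Step 1: function values.* Let $\mathcal X$ be the space of complex random variables on a finite probability space, with $\|x\|^2=\mathbb E|x|^2$. The probability space is fixed in Step 2, and none of the constants chosen below depends on it.

Choose $\beta<1$ so that the smaller zero $t^*$ of $t-h-\beta t^2/2$ exceeds $\rho_\sigma$. Choose $s$ with $\max\{\beta t^*,\rho_\sigma\}<s<t^*$. The map

$$F_0(x)=x-h-\tfrac\beta2(\operatorname{Re}\mathbb Ex)^2$$

belongs to $\mathcal C(h)$, and vanishes at the constant $t^*$.

Let $\xi$ be uniformly distributed on $k+2$ distinct real numbers close to $1$, and put $M=m\xi$. By (3.1), we can arrange that

$$|M-1|<s,\qquad|M/\mu-1|<s\quad(\mu\in\Delta).$$

Paste $x\mapsto M(x-t^*)$ into $F_0$ at $t^*$, inside $\{s<\|x\|<1\}$. The new map equals $M(x-t^*)$ on some ball $U(t^*,3r_2)$. Subtract $c\chi_1(x)$ from it, where $\chi_1$ is a fixed smooth function of $\|x-t^*\|$, supported in that ball and equal to $1$ on $U(t^*,2r_2)$. For small $c>0$ we obtain $F_1\in\mathcal C(h)$ with

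$$F_1(x)=M(x-x^*)\ \text{ on }U(x^*,r_2),\qquad x^*=t^*+c/M. \tag{3.4}$$

At every point $x$,

$$F_1(x)=(1-\chi+\chi M)x+\lambda_0+\lambda_1\xi, \tag{3.5}$$

where $\chi\in[0,1]$ and $\lambda_0,\lambda_1\in\mathbb C$ are nonrandom numbers depending on $x$.

Let $\mathcal P_j$ be the space of complex polynomials in $\xi$ of degree at most $j$. Since $\xi$ takes $k+2$ values, $1/\xi\notin\mathcal P_k$. Hence $d^*=\operatorname{dist}(x^*,\mathcal P_k)>0$. Choose $r_0\in(0,s)$ and $r_1>0$ with

$$(1+2\Lambda)^kr_0\le d^*/2,\qquad\big(1+\Lambda\max_\Delta|\mu|\big)^kr_1<r_2. \tag{3.6}$$

Let $\gamma$ be uniformly distributed on $k+1$ distinct real numbers satisfying $|1/\gamma-1|<r_0$. By equivalence of norms, there is $c_1>0$ such that

$$\mathbb E|P(\gamma)|^2\ge c_1^2|P(0)|^2 \tag{3.7}$$

for all complex polynomials $P$ of degree at most $k$. Put $\delta_0=\min\{d^*/2,\ c_1r_1\}$.

*Step 2: derivatives.* Take a finite probability space carrying independent variables $\xi,\mu_0,\gamma_0,\dots,\mu_{N-1},\gamma_{N-1}$. Here each $\mu_n$ is distributed as in Lemma 3.3, and each $\gamma_n$ as $\gamma$.

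Run the process for $N$ steps, supplying the values of $F_1$ and the following operators $A_n$ as derivatives. By induction, $x_n$ is a function of $\xi$ and of the variables with index less than $n$.

(i) If $\|x_n\|\le r_0$, let $A_n=F_1'(x_n)=F_0'(x_n)$. Then $A_n^{-1}w-w$ is a constant for every $w$. Put $d_i=\operatorname{dist}(z_i,\mathcal P_i)$. Since $|1-\chi+\chi M|\le2$, formula (3.5) gives

$$d_i\le r_0+2\Lambda\sum_{j<i}d_j.$$

Thus $d_k\le d^*/2$ by (3.6), and $\|x_{n+1}-x^*\|\ge d^*/2$.

(ii) If $\|x_n-x^*\|\le r_1$, let $A_n$ be multiplication by $M/\mu_n$. Then $\|A_n-I\|<s<\|x_n\|$. By (3.4) and (3.6), all nodes lie in $U(x^*,r_2)$, and $x_{n+1}-x^*=R(\mu_n)(x_n-x^*)$. Here $R$ is the residual polynomial of the coefficients actually chosen. Independence and Lemma 3.3 give

$$\|x_{n+1}-x^*\|^2=\mathbb E|R(\mu_n)|^2\,\|x_n-x^*\|^2\ge\|x_n-x^*\|^2 .$$

(iii) Otherwise, let $A_n$ be multiplication by $1/\gamma_n$. Then $\|A_n-I\|<r_0<\|x_n\|$. By (3.5), $z_i$ is a polynomial in $\gamma_n$ of degree at most $i$. Its coefficients are independent of $\gamma_n$, and its constant term is $x_n$. Applying (3.7) with the other variables fixed, we get

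$$\|x_{n+1}-x^*\|\ge c_1\|x_n-x^*\|\ge c_1r_1.$$

If $x_n$ equals an earlier iterate, we reuse the operator assigned at its first occurrence. The required independence still holds, and so does the corresponding estimate.

Since $\|x_0-x^*\|\ge d^*$, the three estimates give $\|x_n-x^*\|\ge\delta_0$ for all $n\le N$.

*Step 3: realization.* Apply (P) at the distinct iterates treated in (ii) and (iii). Use disjoint balls, each containing neither $x^*$ nor any node other than its center. The resulting $F\in\mathcal C(h)$ has the zero $x^*$, and supplies exactly the data used in Step 2. The rule is deterministic, so it produces the same iterates. ∎

**Corollary 3.5.** *Estimates (1.6) hold.*

**Proof.** The lower estimate follows from Theorem 3.4(a).

In both (2.2) and (2.3) we have $B\le L$, so (NMP) uses at most $4^L$ function values per step. This is at most $2^{50/\sqrt\varepsilon}$ under (2.3), and at most $2^{42/\varepsilon}$ under (2.2). A process with fewer than $k$ points becomes a $k$-point process by repeating its last row.

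For large $k$, apply Theorem 2.3 with $\varepsilon=(50/\log_2k)^2$ or $\varepsilon=42/\log_2k$, respectively, and use $\frac12-h=\varepsilon^2/2$. Increasing $C$ covers the remaining $k$. ∎

*Remark 3.6.* We give explicit limits for particular processes, and compare our results with earlier work.

**Case 1.** (NCTM). Here $R(\mu)=(1-\mu)(1-\mu/p)$, so $R(1+p)=1$. The point $1+p$ lies in $K_\rho$ when $\rho>p/(2+p)$. By Proposition 3.2, no refinement of [3] can give a criterion $\ell_0\eta\le h$ with

$$h>\frac{p(4+p)}{2(2+p)^2}.$$

The criterion in [3] is the same for all $p\in(0,1]$. Letting $p\to0$, we see that no criterion $\ell_0\eta\le h$ with $h>0$ has this property.

**Case 2.** Processes with the cost of (NCTM). Let $\nu=(-1+\mathrm i\sqrt{99})/14$. Then $\operatorname{Re}\nu=-\frac1{14}$ and $\operatorname{Re}\nu^2=-\frac12$. Every residual polynomial of degree at most two therefore satisfies

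$$R(7)+98\operatorname{Re}R(\nu)=99 .$$

So $|R(7)|\ge1$ or $|R(\nu)|\ge1$. Both points satisfy $|1-\mu|=\frac34(1+|\mu|)$, and hence lie in $K_\rho$ for $\rho>\frac34$. Thus $h_2^H\le\frac{15}{32}$.

**Case 3.** Frozen derivatives. The $k$-step Newton method has $R(\mu)=(1-\mu)^k$. Taking $\mu=2$, we see that it can fail for every $h>\frac5{18}$, however large $k$ is. Passing this value therefore takes different coefficients, such as those of (2.4).

**Case 4.** Known criteria. The criteria free of $\ell$ in [1], [4], [8] concern Newton's method; for example, [4] gives $\ell_0\eta\le3-2\sqrt2$. Hybrid schemes [2], [3], [5] run a slower method first, and switch at a time that depends on $\ell$. Theorem 2.3 reaches every $h<\frac12$ with high order, without switching and without knowledge of $\ell$. Its values of $k$ are too large for practical use, and its role is to show that Theorem 3.4 has the right order. Schemes that retain $\Gamma_0$ are not of the form (1.5), and our lower bounds do not apply to them.

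**Case 5.** Sources of the techniques. Inequality (2.7) is a nonlinear form of Hilding's perturbation condition, and (2.5) follows his argument [9]. Nested contractions along a homotopy were used for monotone equations by Gaponenko [7]. The convex hull condition in Lemma 3.3 is a real form of the stagnation criterion for minimal residual methods with normal matrices; see [6], [14]. Fixing the operator after the run is the resisting oracle technique of [12]. Jang and Ryu [10] show that derivative information does not improve the worst-case linear rate for contractions. Their bound concerns the rate of general methods, whereas Theorem 3.4 concerns the loss of convergence caused by renewing the derivative.

## CONCLUSION

For stationary multipoint processes of the form (1.5), the Lipschitz constant can be removed from the convergence criterion for every $\ell_0\eta\le h<\frac12$, but no fixed number of function values per step suffices for all such $h$. With $k$ values, the best criterion in Hilbert spaces falls short of $\frac12$ by an amount of exact order $(\ln k)^{-4}$. Bounded adaptive coefficients do not improve this order if an error estimate independent of $\ell$ is required.

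For general Banach spaces we have not determined the exact order. It lies between $(\ln k)^{-4}$ and $(\ln k)^{-2}$.
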